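# Identification of confounded linear, non-gaussian causal models from short batches of data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hoyer, Shimizu and Kerminen (2006) showed that a linear, non-gaussian causal model with hidden confounders is determined up to a finite set, provided that all observations have the same distribution. We ask how far this proviso can be weakened. The data come in independent batches of $k$ observations, and the constants and disturbance distributions are redrawn for each batch from an arbitrary unknown law. Suppose there are at most $N_h\ge1$ hidden variables and the pooled data have finite moments of order $2N_h+4$. We prove that the smallest batch size which guarantees identification is exactly $2N_h+4$. With one observation fewer, two models with opposite causal directions can generate identically distributed data. Without the moment condition, the smallest such batch size lies between $2^{cN_h/\log N_h}$ and $2^{N_h+2}$, for $N_h\ge2$ and an absolute constant $c>0$. Both lower bounds are worst cases over the law of the changes, and need only two observed variables.

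## 1 Introduction

Observational data are often collected a little at a time: a few visits for each patient, or a few pupils from each school. It may be reasonable to assume that causal effects are the same throughout such a data set. It is much harder to believe that background influences are equally distributed for every patient or school.

The latent variable LiNGAM model of Hoyer et al. (2006) assumes both. Its basis matrix is then identified by overcomplete independent component analysis, or ICA (Eriksson and Koivunen, 2004), and finitely many causal models remain. Salehkaleybar et al. (2020) counted these models and showed that the faithful ones share their ancestral relations. Schkoda et al. (2024) compute them from cumulants, and Dai et al. (2026) characterize equivalence when cycles are allowed. All of these results start from a single distribution.

Other work treats changing distributions as a resource (Pham and Cardoso, 2001; Rothenhäusler et al., 2015; Pfister et al., 2019), and needs the changes to be suitably rich and structured. Here they are a nuisance, as in the problem of Neyman and Scott (1948). The closest general result is due to Vandermeulen and Scott (2019): a mixture of $q$ distributions is identified from groups of $2q-1$ observations. This gives no bound when every batch may have its own distribution. We know of no earlier bound on the batch size needed for overcomplete ICA in that case.

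We show that the answer depends on the number of confounders and on the tails of the pooled data. With enough moments, each additional confounder costs exactly two observations per batch in the worst case. Without them, the cost is nearly exponential. The second result also has a consequence for identically distributed data: for almost every two-variable model, a bounded, distribution-free estimating equation must involve nearly exponentially many observations at once.

Section 2 defines the model and gives a simple example. Section 3 proves the upper bounds. Section 4 develops a tool for constructing equivalent models, which sections 5 and 6 use for the two lower bounds. Sections 7 and 8 contain open questions and conclusions.

## 2 Batch models

Following Hoyer et al. (2006), we use *canonical* linear acyclic models. Each hidden variable is a root with at least two children, and no two hidden variables have proportional effects. With $N_o\ge2$ observed and $N_h$ hidden variables, the observed vector is $\mathbf x=\mathbf A\mathbf e$. The $N_o+N_h$ columns of $\mathbf A$ span $\mathbb R^{N_o}$ and are pairwise non-proportional. We absorb the constant terms into the means of the disturbances $e_i$, and do not normalize variances. A model is *stable* if the total effect of one variable on another is non-zero whenever there is a directed path between them.

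A *batch model* generates data as follows:

1. The matrix $\mathbf A$ is common to all observations.
2. A *regime* assigns a non-gaussian density to each disturbance. Given the regime, the disturbances are independent.
3. For each batch, a regime is drawn independently from an unknown distribution $\pi$. Then $k$ independent vectors $\mathbf x^{(1)},\dots,\mathbf x^{(k)}$ are generated under that regime.
4. We observe the vectors and their division into batches.

Unlimited data reveal the joint law of one batch, which we call the *batch law*. If $\varphi$ is the characteristic function of $\mathbf x$ in a regime, the batch law has characteristic function
$$\Phi(t)=\int\prod_{j=1}^k\varphi(t_j)\,d\pi,\qquad t=(t_1,\dots,t_k).$$
*Pooled* moments are moments averaged over $\pi$. We say that the constants are *fixed* if all disturbances have mean zero in every regime. Throughout, we write
$$r=N_h+2.$$

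Consider first an example. Take $r$ unit columns $u_i$ in the plane, at angles $\theta+i\cdot180^\circ/r$. Give each disturbance the law $N(0,2/r)$. In each batch, choose one index uniformly at random and multiply the density of that disturbance by $\frac12+\frac r4e^2$, where $e$ is its argument. Then
$$\Phi(t)=\exp\Big(-\frac12\sum_j|t_j|^2\Big)\cdot\frac1r\sum_{i=1}^r\prod_{j=1}^k\Big(1-\frac{(u_i\cdot t_j)^2}{r}\Big).$$
The product is a trigonometric polynomial of degree at most $k$ in twice the angle of $u_i$. For $k<r$, its average therefore does not depend on $\theta$.

To make every disturbance non-gaussian, sum independent copies of this process scaled by $1,\frac12,\frac14,\dots$. Almost surely every index is chosen at some point, so every characteristic function has a zero. Now take two values of $\theta$ with disjoint sets of directions. Change coordinates so that one column of the first set is $(0,1)$ and one of the second is $(1,0)$. This gives models $x_1\to x_2$ and $x_2\to x_1$, with fixed constants, which batches of size $N_h+1$ cannot distinguish.

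Our stronger examples change only one column. Up to scale, a stable model with two observed variables and an edge $x_1\to x_2$ has the columns
$$b=(0,1),\qquad a_i=(1,\lambda_i),\quad 1\le i\le r-1,$$
where the *slopes* $\lambda_i$ are distinct and non-zero, and $\lambda_1$ is the strength of the edge. Its *reversal* keeps the $a_i$ and replaces $b$ by $b'=(1,0)$. This is again a stable canonical model with $N_h$ hidden variables. It has an edge $x_2\to x_1$ of strength $1/\lambda_1$.

## 3 Model identification

**Theorem 1.** *Let two batch models, each with at most $N_h$ hidden variables, have the same batch law. Suppose that either*

*(a) $k\ge2N_h+4$ and the pooled moment $\mathbb E|\mathbf x|^{2N_h+4}$ is finite, or*

*(b) $k\ge2^{N_h+2}$.*

*Then their basis matrices agree up to the order and scale of the columns.*

For stable models, Algorithm B of Hoyer et al. (2006) then yields the same finite set of networks as for identically distributed data. The proof uses the classical differencing argument (Kagan et al., 1973). We square each identity so that different regimes cannot cancel.

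*Proof.* By symmetry, it suffices to rule out a column $a$ of $\mathbf A$ that is proportional to no column of $\mathbf A'$.

Given such a column, choose a basis among the columns of $\mathbf A'$. Some vector $v_1$ of the dual basis has $v_1\cdot a\ne0$, and it is orthogonal to $N_o-1$ columns. For each of the at most $N_h+1$ remaining columns, take a vector orthogonal to it but not to $a$. Repeating vectors if necessary, we obtain $v_1,\dots,v_r$, none orthogonal to $a$, such that each column of $\mathbf A'$ is orthogonal to one of them.

In case (a), $\mathbf x$ has a finite $r$th moment in almost every regime of either model, and hence so do its independent summands. Define
$$T(t)=\sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\;\varphi(t)^{r-|\mathcal P|}\prod_{S\in\mathcal P}\Big(\prod_{l\in S}\partial_{v_l}\Big)\varphi(t),\qquad t\in\mathbb R^{N_o},$$
where $\mathcal P$ runs over the partitions of $\{1,\dots,r\}$. Where $\varphi\neq0$, this equals $\varphi^r\,\partial_{v_1}\cdots\partial_{v_r}\log\varphi$.

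For a regime of $\mathbf A'$, it follows that $T=0$ wherever $\varphi\ne0$. This is a polynomial identity in the values and derivatives of the disturbances' characteristic functions, so it also holds where $\varphi=0$.

Each term of $T$ is a product of $r$ expectations. Thus $\int|T(t)|^2d\pi$ is the expectation of a fixed function of $2r$ observations from one batch. That function is a polynomial of degree $2r$ times a factor of modulus one, so it is integrable by Hölder's inequality. The expectation is zero under the second model, and therefore under the first. Using rational $t$ and continuity, $T\equiv0$ in almost every regime of $\mathbf A$.

In case (b), use instead
$$T(t,\tau)=\prod_{|S|\text{ even}}\varphi\Big(t+\sum_{l\in S}\tau_lv_l\Big)-\prod_{|S|\text{ odd}}\varphi\Big(t+\sum_{l\in S}\tau_lv_l\Big),\tag{1}$$
with $S\subseteq\{1,\dots,r\}$. Each column of $\mathbf A'$ contributes the same factors to both products, so $T=0$ in its regimes. Each product has $2^{r-1}$ factors, so batches of size $2^r$ determine $\int|T|^2d\pi$. Again $T\equiv0$ in almost every regime of $\mathbf A$.

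In either case, fix such a regime. Near the origin, $\log\varphi$ is annihilated by successive small differences along $v_1,\dots,v_r$. For each column of $\mathbf A$ other than $a$, take a further difference along a vector orthogonal to that column but not to $a$. Only the term belonging to $a$ survives.

The log characteristic function of that disturbance therefore has vanishing differences of a fixed order, so it is a polynomial near zero. By Marcinkiewicz's theorem, a law with this property is gaussian or degenerate (Kagan et al., 1973). This is a contradiction. ∎

## 4 From signed to positive mixtures

Algebra will give us identities between signed mixtures of regimes. This section uses the shared columns $a_1,\dots,a_{r-1}$, with $r\ge3$, to turn these into identities between probability distributions.

Let $K$ be the set of functions on $(\mathbb R^2)^k$ of the form
$$Y(t)=\int\prod_{j=1}^k\prod_{i=1}^{r-1}\hat\mu_i(a_i\cdot t_j)\,d\pi,$$
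where $\pi$ is a finite positive measure on tuples of finitely supported probability laws $\mu_i$ on $\mathbb R$. A hat denotes the Fourier transform. We call $Y(0)$ the *mass* of $Y$. The set $K$ contains $1$ and is closed under products, positive multiples, and countable sums of finite total mass.

We call $Y$ *centred* if the $\mu_i$ can be taken to have mean zero. We call it *light* if they can be taken to have finite pooled absolute moments of every order.

Let $Z$ be the space of $(r-1)\times k$ arrays, and put $z(t)=(a_i\cdot t_j)_{ij}$. The linear map $z$ is injective. Let $\Gamma$ be the group that permutes the entries within each row of an array, independently for different rows.

**Lemma 1.** *There is a constant $C=C(k,r)$ such that every real, finite, $\Gamma$-invariant measure $\rho$ on $Z$ satisfies*
$$\hat\rho(z(t))=Y_+(t)-Y_-(t),$$
*with $Y_\pm\in K$ of mass at most $C\|\rho\|$. The $Y_\pm$ can be chosen centred. Alternatively, if $|\rho|$ has all moments, they can be chosen light.*

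*Proof.* For $y\in\mathbb R^k$ and non-empty $S\subseteq\{1,\dots,k\}$, let $\mu_S=|S|^{-1}\sum_{j\in S}\delta_{y_j}$. Inclusion and exclusion give
$$\sum_{\sigma\in S_k}\delta_{\sigma y}=\sum_S(-1)^{k-|S|}|S|^k\mu_S^{\otimes k}.$$
Apply this to each row, take the product over rows, and integrate against $\rho$. Separating signs writes $\rho$ as a difference of two positive mixtures of measures $\bigotimes_i\mu_i^{\otimes k}$. Their masses and moments are bounded by constant multiples of those of $|\rho|$. This proves the light version.

For the centred version, replace each law $\mu$, of mean $m$, by
$$(1-\eta)\mu+\eta\,\delta_{-(1-\eta)m/\eta}.$$
For small $\eta$, depending only on $k$ and $r$, this leaves a $\Gamma$-invariant error of norm at most $\|\rho\|/2$. Repeat the procedure on the error and sum the resulting series. ∎

The next lemma adapts the convolution quotients of Ruzsa and Székely (1983) to mixtures of product laws. It uses Wiener's standard estimate. If $\rho,\kappa\in L^1(\mathbb R^d)$ and $\kappa_\delta(y)=\delta^d\kappa(\delta y)$, then
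$$\Big\|\rho*\kappa_\delta-\Big(\int\rho\Big)\kappa_\delta\Big\|_1\le\int|\rho(y)|\,\|\kappa(\cdot-\delta y)-\kappa\|_1\,dy\longrightarrow0\quad(\delta\to0).\tag{2}$$

**Lemma 2.** *Let $G_1,\dots,G_n$ satisfy $G_\nu(0)>0$. Suppose each $G_\nu$ agrees near $0$ with $\hat\rho_\nu\circ z$, for a real, integrable, $\Gamma$-invariant function $\rho_\nu$. Then there are non-zero $J,J_1,\dots,J_n\in K$ such that*
$$G_\nu J\Phi_0=J_\nu\Phi_0\quad\text{everywhere},\qquad \Phi_0(t)=\prod_{i,j}\varphi_0(a_i\cdot t_j),$$
*where $\varphi_0$ is the compactly supported characteristic function of an even Schwartz density. The functions $J,J_\nu$ can be chosen centred. Alternatively, if the $\rho_\nu$ are Schwartz functions, they can be chosen light.*

*Proof.* Rescale so that $G_\nu(0)=1$. Take a real radial Schwartz function $\kappa$ on $Z$ with $\hat\kappa=1$ near $0$. Apply Lemma 1 to $\rho_\nu*\kappa_\delta-\kappa_\delta$. By (2), for small $\delta$ we obtain
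$$G_\nu=1+Y_{\nu+}-Y_{\nu-}\quad\text{near }0,\qquad Y_{\nu-}(0)<1.$$
The series $W_\nu=\sum_{m\ge0}Y_{\nu-}^m$ belongs to $K$, and near $0$,
$$G_\nu W_\nu=1+Y_{\nu+}W_\nu.$$
Set $J=\prod_\nu W_\nu$ and $J_\nu=(1+Y_{\nu+}W_\nu)\prod_{\nu'\ne\nu}W_{\nu'}$.

These operations preserve centring. They also preserve lightness, since each moment of an $m$-fold sum grows polynomially in $m$ while its mass decays geometrically.

Finally, take a density proportional to $f^2$, where $\hat f$ is smooth, real, even and supported in a short interval. If the interval is short enough, $\Phi_0$ vanishes outside the neighbourhood where the identities hold. ∎

Any non-zero $Y\Phi_0$ with $Y\in K$ is, after normalization, a mixture of valid regimes for the shared columns. Each disturbance has a Schwartz density. It is non-gaussian because its characteristic function has compact support.

## 5 Equivalent models with finite moments

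**Theorem 2.** *Let $N_h\ge1$ and $k\le2N_h+3$. Take any stable two-variable model $x_1\to x_2$ with $N_h$ hidden variables. If $N_h=1$, assume that its two slopes have the same sign. Then this model and its reversal have regime distributions that give the same batch law. Every disturbance has a non-gaussian Schwartz density in every regime, and all pooled moments are finite. The constants may change between batches.*

Adding isolated observed variables gives examples for every $N_o\ge2$. Thus the batch size in Theorem 1(a) is optimal for every $N_h\ge1$.

Since observations can be discarded, we take $k=2r-1$.

### 5.1 A polynomial identity

Let $s_1,\dots,s_k$ be variables in $\mathbb R^2$, and write
$$P_l(a)=\sum_{j=1}^k(a\cdot s_j)^l,\qquad l\ge1.$$
Let $R_0$ be the real algebra generated by the $P_l(a_i)$, and let $\mathfrak m$ be its ideal of elements with zero constant term. By Newton's identities, the generators with $l\le k$ suffice.

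Call a real univariate polynomial $p$ *admissible* if it is non-constant, positive on $\mathbb R$, and has $p(0)=1$. Put
$$u_p=\prod_jp(b\cdot s_j),\qquad u'_p=\prod_jp(b'\cdot s_j).$$

**Lemma 3.** *There is an identity*
$$\sum_pg_pu_p=\sum_pg'_pu'_p,\tag{3}$$
*in which each sum runs over a finite non-empty set of admissible polynomials, and all $g_p,g'_p$ lie in $R_0$ and have positive constant terms.*

*Proof.* Let $R$ and $R'$ be obtained from $R_0$ by adjoining all $P_l(b)$ and all $P_l(b')$, respectively. Let $M=R+R'$, a graded $R_0$-module.

The forms $a_1\cdot s_j$ and $a_2\cdot s_j$ generate the full polynomial ring, and each is a root of a monic polynomial over $R_0$. Since $R_0$ is noetherian, $R$, $R'$ and $M$ are finitely generated modules. Hence
$$V=M/\mathfrak mM,\qquad R/\mathfrak mR,\qquad R'/\mathfrak mR'$$
are finite-dimensional graded spaces. Choose $L\ge k$ such that all three vanish in degrees above $L$. Power series in the $P_l$ can then be read as finite sums in these quotients.

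Our main claim is that a linear functional $\Lambda$ on $V$ must be zero if
$$\Lambda(u_p)\ge0\ge\Lambda(u'_p)\quad\text{for all admissible }p.\tag{4}$$
Steps 1 to 3 prove this, and step 4 deduces the lemma.

*Step 1: reduction to a non-negative polynomial.* For $h\in\mathbb R^L$, let
$$F(h)=\Lambda\Big(\exp\sum_{l\le L}h_lP_l(b)\Big),$$
and define $F'$ in the same way from $b'$. Both are polynomials in $h$.

For every $h$, some admissible $p$ has $\log p(w)=\sum_lh_lw^l+O(w^{L+1})$. To obtain one, truncate the exponential series at degree $L$ and add a large multiple of $w^{2L}$. Thus (4) gives $F\ge0\ge F'$.

If $F\equiv0$, then $\Lambda$ annihilates every monomial in the $P_l(b)$, and hence all of $R$. The same holds for $F'$ and $R'$. By symmetry, it suffices to prove $F\equiv0$.

*Step 2: the low orders.* Any $l+1$ powers $(a\cdot s)^l$ with pairwise non-proportional $a$ form a basis of the binary forms of degree $l$. There are $r-1$ shared columns, so
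$$P_l(b),\,P_l(b')\in\mathfrak m\qquad(l\le r-2).\tag{5}$$
Put $Q=P_{r-1}(b)$ and $Q'=P_{r-1}(b')$. For the same reason, $Q-\gamma Q'\in\mathfrak m$ for some real $\gamma\ne0$. Consequently, for every real $\theta$,
$$0\le\Lambda(e^{\theta Q})=\Lambda(e^{\theta\gamma Q'})\le0.$$
It follows that
$$\Lambda(Q^m)=0\qquad(m\ge0).\tag{6}$$

*Step 3: a Poisson average.* Work in the algebra $R/\mathfrak mR$, through which the restriction of $\Lambda$ to $R$ factors. Consider
$$E(\varepsilon)=\prod_{j=1}^k(1+\varepsilon\,b\cdot s_j)=\exp\sum_{l\le L}\frac{(-1)^{l-1}}l\varepsilon^lP_l(b).$$
The product has degree at most $k=2r-1$ in $\varepsilon$, so its even part has degree at most $2r-2$. This is where we use the bound on the batch size.

By (5), the only non-constant monomials in the $P_l(b)$ that survive in those degrees are the individual $P_l(b)$ and $Q^2$. Summing over $\mathcal E=\{\pm1,\dots,\pm L\}$ therefore gives
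$$\sum_{\varepsilon\in\mathcal E}(E(\varepsilon)-1)=\sum_{l\le L}\alpha_lP_l(b)+\beta Q^2$$
for some real $\alpha_l$ and $\beta$.

Let $n_\varepsilon$, $\varepsilon\in\mathcal E$, be independent Poisson variables of mean one, and set
$$h_l(n)=\frac{(-1)^{l-1}}l\sum_\varepsilon n_\varepsilon\varepsilon^l-\alpha_l.$$
The Poisson generating function gives
$$\mathbb E\exp\sum_lh_l(n)P_l(b)=e^{-\sum_l\alpha_lP_l(b)}\prod_\varepsilon e^{E(\varepsilon)-1}=e^{\beta Q^2}.$$
By (6), $\mathbb EF(h(n))=0$. Since $F\ge0$, the polynomial $F(h(n))$ vanishes at all non-negative integer vectors $n$, and hence at all real vectors. The affine map $n\mapsto h(n)$ is onto $\mathbb R^L$, by the Vandermonde determinant. So $F\equiv0$, and the claim is proved.

*Step 4: lifting to an exact identity.* By the claim, the convex cone generated by the classes of the $u_p$ and $-u'_p$ lies in no closed half-space. It is therefore all of $V$.

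Choose finitely many generators, including both kinds, that span $V$. Write minus their sum as a non-negative combination of generators. Adding the two expressions gives
$$w=\sum_pc_pu_p-\sum_pc'_pu'_p\in\mathfrak mM,$$
where all coefficients are positive and the terms span $V$.

Let $M_1$ be the $R_0$-module generated by these terms. Then $M=M_1+\mathfrak mM$. By Nakayama's lemma, some $g\in1+\mathfrak m$ has $gM\subseteq M_1$. Hence $gw\in\mathfrak mM_1$, so
$$gw=\sum_pm_pu_p-\sum_pm'_pu'_p,\qquad m_p,m'_p\in\mathfrak m.$$
Taking $g_p=c_pg-m_p$ and $g'_p=c'_pg-m'_p$ proves (3). ∎

### 5.2 Construction of the models

*Proof of Theorem 2.* Let $p$ be admissible, let $D$ denote differentiation, and put $p_\sigma=\exp(-D^2/(2\sigma^2))p$. This polynomial has the same leading term as $p$, and its coefficients tend to those of $p$ as $\sigma\to\infty$. It is therefore positive for large $\sigma$.

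Multiply the $N(0,\sigma^2)$ density at $y$ by $p_\sigma(y/\sigma^2)$. Completing the square shows that the result has moment generating function $e^{\sigma^2w^2/2}p(w)$. It is a Schwartz probability density, and it is non-gaussian because $p$ has a complex zero.

Next, there is a $\gamma>0$ with
$$P_2(b)-\gamma P_2(b')\in\mathfrak m.$$
For $N_h\ge2$, any $\gamma$ works by (5). For $N_h=1$, take $\gamma=1/(\lambda_1\lambda_2)$ and use
$$\lambda_2(x+\lambda_1y)^2-\lambda_1(x+\lambda_2y)^2=(\lambda_2-\lambda_1)(x^2-\lambda_1\lambda_2y^2).$$

Choose $\sigma$ large enough for all the polynomials in (3), and evaluate at $s=it$:
$$U_p=e^{\sigma^2P_2(b)/2}u_p,\qquad U'_p=e^{\gamma\sigma^2P_2(b')/2}u'_p.$$
These are the characteristic functions of $k$ independent copies of a non-gaussian disturbance acting along $b$ or $b'$. Identity (3) becomes
$$\sum_pG_pU_p=\sum_pG'_pU'_p,\qquad G_p=g_p,\quad G'_p=g'_p\,e^{\sigma^2(P_2(b)-\gamma P_2(b'))/2}.$$

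Each coefficient is positive at the origin and has the form $\tilde G(z(t))$, where $\tilde G$ is smooth, $\Gamma$-invariant, and satisfies $\tilde G(-z)=\overline{\tilde G(z)}$. After multiplication by a radial cutoff, $\tilde G$ is the transform of a real, $\Gamma$-invariant Schwartz function. The light version of Lemma 2 therefore applies to all the coefficients together. Multiplying by $J\Phi_0$ gives
$$\sum_pJ_p\Phi_0U_p=\sum_pJ'_p\Phi_0U'_p.$$

Divide by the common value at $t=0$. The left side is then the characteristic function of a batch law for the given model, and the right side is one for its reversal. Both have the stated properties. ∎

## 6 Equivalent models with heavy tails

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Take a stable two-variable model $x_1\to x_2$ with $N_h\ge2$ hidden variables, whose slopes are algebraically independent over $\mathbb Q$. If*
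$$k\le2^{cN_h/\log N_h},$$
*then this model and its reversal have regime distributions, with fixed constants, that give the same batch law. In each model, the disturbance of the effect variable can have any prescribed zero-mean non-gaussian density, the same in every batch. All other disturbances have non-gaussian Schwartz densities.*

Almost all slopes satisfy the hypothesis. Every individual regime can have all moments finite, so the heavy tails need arise only from variation between batches.

### 6.1 Reconstruction from projections

The exponent comes from discrete tomography. The next lemma and its argument are due, for sets, to Matoušek et al. (2008). We need multisets, so we include the deduction from the following result of Matoušek (2011).

> There is an absolute constant $C$ such that every properly edge-coloured simple graph with $n\ge4$ vertices and at least $Cn\log n\log\log n$ edges has a vertex set $W$, $|W|\ge2$, and disjoint sets of colours $I_1,I_2$, such that the edges within $W$ with colours in $I_\nu$ connect $W$, for both $\nu=1$ and $\nu=2$.

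**Lemma 4.** *Under the hypotheses of Theorem 3, if $z(t')\in\Gamma z(t)$, then $t'$ is a permutation of $(t_1,\dots,t_k)$.*

*Proof.* The case $k=1$ is immediate. For $k\ge2$, choosing $c$ small ensures that $N_h$ is large.

Suppose that $\sum_j(\delta_{t_j}-\delta_{t'_j})$ is non-zero. Its support has $n\le2k$ points, and its image under each map $y\mapsto a_i\cdot y$ is zero. Thus, for each $i$, every support point shares its projection with another. In particular $n\ge r\ge4$.

For each $i$, choose a matching of at least $n/3$ pairs with equal projections, and colour it $i$. Different matchings have no edge in common. The resulting graph has at least $(N_h+1)n/3$ edges. For small $c$, this exceeds $Cn\log n\log\log n$.

Take spanning trees of $W$ with colours in $I_1$ and in $I_2$, and translate one vertex to the origin. The equations $a_i\cdot(y_u-y_v)=0$, one for each tree edge $uv$ of colour $i$, form a square linear system in the other vertices.

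Its determinant is an integer polynomial in the slopes. If the slopes in $I_1$ are set to $0$ and those in $I_2$ to $1$, the two trees force two independent coordinates to be constant. So this polynomial is non-zero, and it cannot vanish at algebraically independent slopes. All points of $W$ must then coincide, a contradiction. ∎

### 6.2 Construction of the models

We now turn uniqueness of reconstruction into a statement about Fourier transforms. The extension step is the standard use of bounded approximate identities (see Rudin, 1975).

**Lemma 5.** *Under the hypotheses of Theorem 3, let $f$ be a real integrable function on $(\mathbb R^2)^k$, symmetric in its $k$ arguments. Then $\hat f=\hat\rho\circ z$ for a real, integrable, $\Gamma$-invariant function $\rho$.*

*Proof.* For a Euclidean space $H$, let $\mathcal A(H)$ be the space of transforms of integrable functions, with the $L^1$ norm. Restriction to a subspace does not increase this norm. A function in $\mathcal A$ of a subspace can be extended with the same norm, by multiplying by a gaussian in the orthogonal directions.

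Let $H_1,\dots,H_q$ be the images under $\Gamma$ of the range of $z$. Define $F$ on their union by $F(gz(t))=\hat f(t)$ for $g\in\Gamma$. This is well defined by Lemma 4, and $F|_{H_l}\in\mathcal A(H_l)$ for each $l$.

We extend $F$ to $Z$ one subspace at a time. Suppose $F_0\in\mathcal A(Z)$ agrees with $F$ on $H_1,\dots,H_{m-1}$. Then $\Delta=(F-F_0)|_{H_m}$ vanishes on $H_l\cap H_m$ for $l<m$. Put
$$\chi_{l,\delta}(z)=e^{-\operatorname{dist}(z,H_l)^2/\delta^2},\qquad \omega_\delta=\prod_{l<m}(1-\chi_{l,\delta}).$$
Each $\chi_{l,\delta}$ is a characteristic function. So multiplication by $\omega_\delta$ has norm at most $2^{m-1}$, and $\omega_\delta$ vanishes on the earlier subspaces.

The inverse transform of $\Delta$ integrates to zero over almost every translate of the orthogonal complement of $H_l\cap H_m$ in $H_m$. Multiplication by $\chi_{l,\delta}$ convolves along these translates with a gaussian of width proportional to $1/\delta$. By (2) and dominated convergence, $\Delta\chi_{l,\delta}\to0$ in $\mathcal A(H_m)$. Expanding the product, we find $\|\Delta-\Delta\omega_\delta\|\le\|\Delta\|/2$ for small $\delta$.

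Extend $\Delta$ to $Z$, multiply by $\omega_\delta$, and add the result to $F_0$. This correction has norm at most $2^{m-1}\|\Delta\|$. It preserves agreement on the earlier subspaces and at least halves the error on $H_m$. Repeating it gives a convergent series, which completes the induction.

Finally, average the inverse transform of the extension over $\Gamma$ and take its real part. Neither operation changes the transform on the range of $z$. ∎

*Proof of Theorem 3.* Let $\psi$ and $\psi'$ be the characteristic functions of the two prescribed densities, and put
$$U(t)=\prod_j\psi(b\cdot t_j),\qquad U'(t)=\prod_j\psi'(b'\cdot t_j).$$
After multiplication by a smooth radial cutoff, each is the transform of a real symmetric integrable function. By Lemma 5 and the centred version of Lemma 2,
$$UJ\Phi_0=J_1\Phi_0,\qquad U'J\Phi_0=J_2\Phi_0.$$
Hence
$$UJ_2\Phi_0=UU'J\Phi_0=U'J_1\Phi_0.$$
After normalization, the first and last expressions give the required batch laws. ∎

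### 6.3 Estimating equations

Square ICA has estimating equations that remain valid whatever the source densities are (Amari and Cardoso, 1997). With two observations at a time they can be bounded: one requires bounded functions of different recovered disturbances to be uncorrelated. With confounders, (1) supplies bounded equations in $2^{N_h+1}$ observations. The following shows that nearly this many are necessary, even for identically distributed data.

**Corollary.** *Take a model and a value of $k$ as in Theorem 3. Let $\Psi$ be bounded, measurable and symmetric in $k$ observations. Suppose that*
$$\mathbb E\,\Psi(\mathbf x^{(1)},\dots,\mathbf x^{(k)})=0$$
*for independent, identically distributed observations from this model, under every choice of zero-mean non-gaussian disturbance densities. Then $\Psi=0$ almost everywhere.*

*Proof.* Let $f$ be real, symmetric and integrable. By Lemmas 5 and 1, $\hat f=Y_+-Y_-$ with centred $Y_\pm\in K$. Add independent uniform noise on $[-\eta,\eta]$ along each of the $r$ columns. Both $Y_\pm$ become mixtures of valid zero-mean regimes, while $f$ is convolved with a probability measure $m_\eta$ that concentrates at zero as $\eta\to0$. Thus $\int\Psi\,(f*m_\eta)=0$, and in the limit $\int\Psi f=0$. Since $f$ was arbitrary, $\Psi=0$ almost everywhere. ∎

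## 7 Future work

Two gaps remain. When the constants are fixed and all pooled moments are finite, section 2 and Theorem 1 place the smallest sufficient batch size between $N_h+2$ and $2N_h+4$. Our sharp construction lets the constants change. Without moment assumptions, the bounds differ by a factor of order $\log N_h$ in the exponent. Any improvement of Lemma 4 would carry over directly to Theorem 3.

Our lower bounds also use specially constructed regime distributions. Particular forms of variation can permit much smaller batches, and it would be useful to have conditions for this that can be checked from data.

## 8 Conclusions

The finite identifiability of latent variable LiNGAM survives arbitrary random changes in the constants and the non-gaussian disturbance distributions, provided that each regime is observed enough times. With at most $N_h\ge1$ confounders and finite pooled moments of order $2N_h+4$, batches of size $2N_h+4$ always suffice, and no smaller size does. Without the moment condition a finite batch size still suffices, but in the worst case it must grow nearly exponentially with the number of confounders.
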